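# The Price of Pseudo Items: The Exact Tradeoff Between Privacy, Noise and Communication in Federated Recommendation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated recommendation systems hide which items a user has rated by mixing them with pseudo items. This costs accuracy and bandwidth, and several methods aim to remove both costs without communication between users. We determine exactly what is possible for probabilistic matrix factorization. Suppose a user rates a fraction $p$ of the items and uploads $R$ bits per rated item, and that the server's posterior probability that an item was rated may not exceed $\beta$. Then the minimax error over all interactive protocols is asymptotically the centralized error divided by a quantity $\eta(p,\beta,R)$, defined by an optimization over a single item. With unlimited uploads, $\eta=\beta$, so lossless protection is impossible. The bandwidth cost of padding, however, can be removed: $\log_2(\beta/p)+O(1)$ bits per rated item give any fixed fraction of the optimum in polynomial time. We also obtain the optimal aggregation rule for heterogeneous users. Finally, we show that for small $\beta$, privacy for arbitrary bounded ratings costs a further factor of $\pi$.

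## I. Introduction

In a federated recommendation system (FRS), users keep their ratings and send the server updates to the item factors. An update is nonzero only on rated items, so it discloses what the user has watched, read or bought. The usual remedy is to add updates for unrated *pseudo items*, computed from virtual ratings [1].

Pseudo items add noise and lengthen the upload. FedRec++ [2] cancels the noise, but it needs messages between users. FedRec+, by Wang, Wang, Leng and Tang [3], asks for low noise and low communication without such messages. It selects pseudo items by feature similarity and reweights heterogeneous users. Its convergence bound improves as the virtual ratings become more accurate, but it does not measure how well the rated items remain hidden.

This leaves two questions. *(1) At a given level of protection, how small can the noise and the upload be? (2) How much is each user in a heterogeneous population worth, and how should the users be aggregated?* We answer both, including the leading constant.

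Our contributions are the following.

- We find the asymptotic minimax error of federated matrix factorization under a cap on the server's posterior and a bit budget (Theorem III.1). The lower bound covers every protocol whose traffic the server can read, with any number of rounds. The matching protocol hears from each user once.
- We show that the fraction of an item's Fisher information that reaches the server is at most the cap $\beta$. This holds for any regular rating model and any distribution of rated sets (Proposition III.5). Thus no rule for choosing pseudo items is both protective and lossless.
- We give a nearly optimal polynomial-time protocol in which pseudo items are never transmitted. They arise when the server decodes a short message, and stronger privacy makes this message shorter (Theorem III.3).
- We determine, for small $\beta$, the price of privacy that does not rely on the rating model (Theorem III.4).

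### A. Related Work

*a) FRS with pseudo items:* Besides [1]–[3], pseudo items have been combined with local noise [4], and randomized index sets are used in submodel learning [5]. Lossless methods rely on channels hidden from the server [2] or on cryptography [6]. Our converse shows that some such resource is necessary. We know of no earlier lower bound or optimality result for pseudo items. Our privacy criterion is the posterior cap of Evfimievski, Gehrke and Srikant [7], which is related to one-sided differential privacy [8].

*b) Estimation under information constraints:* Our converse follows the Fisher information method of [9], [10]. Those works treat bit budgets and local differential privacy and give bounds up to constant factors; see also [11], and [12] for sparse vectors. Exact efficiency under local differential privacy is attained in [13] with a preliminary estimate, a device we also use. Scalar tradeoffs between estimation and privacy are studied in [14]. In our problem the secret is the pattern of observed entries, and a constant fraction of the information survives even as the leakage tends to zero.

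*c) Coding tools:* We use the likelihood encoder of channel simulation [15], which has been applied to private mechanisms in [16]. That relevant samples can be described without naming them goes back to [17]. Our linear code is a retrieval structure, or Bloomier filter [18], [19], known in cryptography as an oblivious key-value store [20]. Deniability through false positives appears in [21], and privacy through posterior sampling in [22].

## II. System Model and Algorithm

We state the problem (Sec. II-A), define the one-item optimization (Sec. II-B), and describe the protocol (Secs. II-C and II-D).

**Notations:** There are $n$ users and $m$ items, and the latent dimension is $d$. For a matrix $A$, $A_i$ is row $i$ written as a column, and $A_S$ is the submatrix of rows in $S$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Information is measured in bits, and $h_2$ is the binary entropy.

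A quantity is *negligible* if it is $m^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $x=\tilde O(y)$ if $|x|\le y(\log m)^C$ w.o.p. For matrices with $m$ rows this applies to each row. Constants depend only on the fixed parameters.

### A. Problem Setup

We use probabilistic matrix factorization, the backbone of [1]–[3]:
$$X_{ui}=V_i^\top U_u+\sigma_uZ_{ui},\qquad Z_{ui}\sim N(0,1),\qquad S_{ui}\sim\mathrm{Bernoulli}(p_u).$$
The item matrix $V\in\mathbb R^{m\times d}$ is unknown, and all $U_u,Z_{ui},S_{ui}$ are independent. User $u$ has rated item $i$ when $S_{ui}=1$, and holds $D_u=(S_{ui},S_{ui}X_{ui})_{i\le m}$.

A *protocol* produces a transcript $T$, consisting of public randomness $\omega$ and finitely many bits. The transcript so far determines who sends the next bit. That bit depends on the transcript so far and on the sender's data and private coins. Downloads are free. User $u$ sends at most $R_up_um$ bits in total, where $R_u=\infty$ means no limit. This includes repeated gradient uploads with any rule for pseudo items and virtual ratings.

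The server outputs $\hat V(T)\in\mathbb R^{m\times d}$, with loss
$$\ell(\hat V,V)=\frac1m\min_{M\in\mathbb R^{d\times d}}\|V-\hat VM\|_F^2 .$$
When $\mathbb E U_uU_u^\top=I$, this is the mean squared error on the noiseless ratings of a new user who fits the best local factor to $\hat V$.

The *exposure* of an interaction is
$$q_{ui}=\mathbb P_V(S_{ui}=1\mid T,U),\qquad U=(U_1,\dots,U_n).$$
It is the confidence of an attacker who knows the low-rank model and reads the transcript. A sequence of protocols is *$\beta$-private* if
$$\sup_{V,u,i}\ \mathbb E_V\,(q_{ui}-\beta_u)_+\to0 .\tag{1}$$
For example, hiding each rated item among three indistinguishable pseudo items corresponds to $\beta_u=1/4$. The strictest possible cap is the prior, $\beta_u=p_u$.

### B. Channels for Pseudo Items

Let $S\sim\mathrm{Bernoulli}(p)$ and $Z\sim N(0,1)$ be independent. A *channel* $W$ maps $(S,SZ)$ to a random output $Y$. Its output when $S=0$ plays the role of a pseudo item. Put
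$$g(Y)=\mathbb E[SZ\mid Y].$$
The *gain* of $W$ is $F=\mathbb E\,g(Y)^2$, and its *rate* is $I(S,SZ;Y)$.

The channel is *admissible* if $q(Y):=\mathbb P(S=1\mid Y)\le\beta$ almost surely. If $P_s$ is the law of $Y$ given $S=s$, this is equivalent to
$$P_1\le\Lambda P_0,\qquad \Lambda=\frac{\beta(1-p)}{p(1-\beta)}\ge1 .$$
Define
$$\eta(p,\beta,R)=\frac1p\sup\{F:\ W\text{ is admissible and has rate at most }pR\}.\tag{2}$$
Erasing $Y$ independently with probability $s$ preserves admissibility and multiplies both gain and rate by $1-s$.

**Proposition II.1.** *Let $R_0=h_2(p)/p-h_2(\beta)/\beta$, so that $0\le R_0\le\log_2(e\beta/p)$.*

*(a) For every $R>0$ we have $\eta>0$ and*
$$\beta\,(1-4^{R_0-R})\le\eta(p,\beta,R)\le\beta\,(1-4^{-R}).$$
*In particular, $\eta(p,\beta,\infty)=\beta$ and $\eta(p,p,R)=p(1-4^{-R})$.*

*(b) Suppose $\beta\le1/2$, $\beta/p\to\infty$ and $R/\log_2(\beta/p)\to t\in(0,1]$. Then*
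$$\eta/\beta\to\Gamma(t):=\mathbb E[Z^2;\,|Z|>z_t],\qquad\text{where }\mathbb P(|Z|>z_t)=t .$$

*Proof.* (a) Write $g=q\nu$ with $\nu=\mathbb E[Z\mid Y,S=1]$. Then $F\le\beta\,\mathbb E[q\nu^2]=\beta p\,\mathbb E[\nu^2\mid S=1]$. The rate equals $I(S;Y)+pI(Z;Y\mid S=1)$, so $I(Z;Y\mid S=1)\le R$. The Gaussian rate-distortion bound gives $\mathbb E[\nu^2\mid S=1]\le1-4^{-R}$.

For the lower bound, let $R>R_0$. List every rated item, and list an unrated item with probability $1/\Lambda$. A rated item outputs $Z$ plus Gaussian noise, chosen so that $I(Z;Y\mid S=1)=R-R_0$. A listed unrated item outputs an independent variable with the same law. Then $q=\beta$ on listed items, which have probability $p/\beta$, and $q=0$ elsewhere. Hence $I(S;Y)=pR_0$ and $F=p\beta(1-4^{R_0-R})$. Erasure gives $\eta>0$ for smaller $R$.

(b) Fix $\gamma>0$ and let $E=\{q>\gamma\beta\}$, so that $\mathbb P(E)\le p/(\gamma\beta)$. By data processing,
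$$R\ge I(S;Y)/p\ge \mathrm{KL}(P_1\|P_Y)\ge P_1(E)\log_2(\gamma\beta/p)-1 .$$
Thus $P_1(E)\le t+o(1)$. By Cauchy–Schwarz, $F\le p\,\mathbb E[qZ^2\mid S=1]\le p\beta\,(\gamma+\Gamma(P_1(E)))$. This proves the upper bound.

Conversely, fix $t'<t$ and an even $L$. Cut $\{|z|>z_{t'}\}$ into $L$ intervals of equal Gaussian measure. A rated item outputs the interval containing $Z$, or a blank if there is none. An unrated item outputs each interval with probability $t'/(L\Lambda)$, and otherwise a blank. This channel is admissible. Its rate is at most
$$\mathbb E\,\mathrm{KL}(W(\cdot\mid S,SZ)\,\|\,P_0)=p\,(t'\log_2\Lambda+O(1)),$$
which is eventually below $pR$. Its gain is at least $p\beta\sum_C\mathbb P(Z\in C)\,\mathbb E[Z\mid Z\in C]^2$, summed over the intervals. Let $L\to\infty$ and $t'\uparrow t$. ∎

Call a channel *centered* if $\mathbb E[g(Y)\mid S]=0$.

**Lemma II.2.** *The supremum in (2) is approached by centered channels with finite output alphabets and rate strictly below $pR$.*

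*Proof.* Replace $Y$ by a fine finite quantization of $g(Y)$. This preserves both constraints and nearly preserves the gain. Next, erase with a small probability. Finally, draw a uniform sign $s$, apply the channel to $(S,sSZ)$, and append $s$ to the output. This last step changes neither gain, rate nor posterior, and replaces $g$ by $sg$, which is centered. ∎

We discard output symbols of probability zero.

### C. Local Computation and Encoding

Each user is assigned a finite centered channel $W_u$, with decoder $g_u$ and gain $F_u>0$. We drop the index $u$ and write $S$ for the rated set.

The server broadcasts its current estimate $A\in\mathbb R^{m\times d}$. The user responds only if $\max_i|A_i|\le\log m$ and $A^\top A\succeq(m/\log m)I$. The user then computes $H=A_S^\top A_S$ and $\hat a=H^{-1}A_S^\top X_S$, and draws two independent perturbations of $\hat a$:
$$\tilde a\sim N(\hat a,\sigma^2H^{-1}),\qquad a^\circ\sim N(\hat a,\ m^{-1/2}I-\sigma^2H^{-1}).\tag{3}$$
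The first defines the residuals
$$\tilde Z_i=(X_i-A_i^\top\tilde a)/\sigma,\qquad i\in S .$$
The second is clipped coordinatewise to $[-\log m,\log m]$ and rounded to multiples of $1/n$. The result $\bar a$ is uploaded, using $O(\log m)$ bits. If $H\succeq2\sigma^2\sqrt m\,I$ fails, the user instead sets $\bar a=0$ and treats $S$ as empty.

The server should now obtain a vector $Y$ with independent entries $Y_i\sim W(\cdot\mid S_i,S_i\tilde Z_i)$. If $R=\infty$, the user draws and sends it. Otherwise we use one of two codes, each drawn afresh for every user.

**Random code.** Fix $\mathrm{rate}(W)<R_1<R_2<pR$. Public randomness supplies $N=2^{\lceil R_2m\rceil}$ independent words $y^1,\dots,y^N\sim P_Y^{\otimes m}$. The user sends an index $j$ drawn with probability proportional to $w(y^j)$, where
$$w(y)=\prod_{i\le m}\frac{W(y_i\mid S_i,S_i\tilde Z_i)}{P_Y(y_i)} .$$
If all weights vanish, $j$ is uniform. The server sets $Y=y^j$.

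**Linear code.** Let $Q$ be a prime power and $2\le L\le Q$. Cut $\mathbb R$ into $L$ intervals of equal Gaussian measure, labeled by distinct elements of $\mathbb F_Q$. The *quantile channel* outputs the label of the residual's interval if the item is rated, and a uniform element of $\mathbb F_Q$ otherwise.

Put $k=\lceil pm+2m^{2/3}\rceil$. Public randomness supplies uniform vectors $c_1,\dots,c_m\in\mathbb F_Q^k$. The user sends a uniformly random solution $x$ of
$$c_i^\top x=\text{label of }\tilde Z_i\qquad(i\in S),\tag{4}$$
or $0$ if there is none. The server sets $Y_i=c_i^\top x$ for all $i$. The pseudo items are the unrated items that happen to decode to a label.

### D. Aggregation

Given the messages of a group $G$ of users, the server computes
$$A_i'=A_i+\Big(\sum_{u\in G}\frac{F_u}{\sigma_u^2}\,\bar a_u\bar a_u^\top\Big)^{-1}\sum_{u\in G}\frac{g_u(Y_{ui})}{\sigma_u}\,\bar a_u .\tag{5}$$
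If nobody responds or the matrix is singular, $A'=A$.

The first estimate comes from randomized response. Put $\zeta=n^{-1/8}/\log m$ and $m_0=\lfloor m\min(1,\min_up_uR_u)\rfloor$. Each user in an initial group $G_0$ receives a public uniform set of $m_0$ items. For each of these items the user sends an independent sign $B_{ui}$ with mean $\zeta S_{ui}\,\mathrm{clip}(X_{ui})$, clipping to $[-\log m,\log m]$. Set $B_{ui}=0$ for the other items. The server forms $\hat C$ with zero diagonal and
$$\hat C_{ij}=\frac{m(m-1)}{m_0(m_0-1)\,|G_0|}\sum_{u\in G_0}\frac{B_{ui}B_{uj}}{\zeta^2p_u^2}\qquad(i\ne j).\tag{6}$$

**Algorithm 1.**

1. Split the users into groups $G_0,\dots,G_K$. All groups except $G_K$ have $\lfloor n/\log m\rfloor$ users.
2. From $G_0$, compute (6) and the matrix $\Psi$ of its top $d$ orthonormal eigenvectors. Set $A=\hat C\Psi/\sqrt m$.
3. For each of $G_1,\dots,G_K$ in turn, broadcast $A$, collect the messages of Sec. II-C, and replace $A$ by (5).
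4. Output $\hat V=A$.

## III. Theoretical Analysis

**Assumption 1 (Item factors).** $V$ lies in $\mathcal V=\{V:\max_i|V_i|\le B,\ V^\top V\succeq mB^{-2}I\}$, where $d$ and $B>\sqrt d$ are fixed.

**Assumption 2 (User factors).** $\mathbb EU_uU_u^\top=I$, and the variables $|U_u|$ are uniformly sub-Gaussian. Their laws may differ, and the algorithm does not use them.

**Assumption 3 (Heterogeneity and scale).** The tuples $(p_u,\sigma_u,\beta_u,R_u)$ are public and come from a fixed finite set, with $0<p_u\le\beta_u<1$, $\sigma_u>0$ and $0<R_u\le\infty$. We let $m\to\infty$ with $m^\alpha\le n\le m^{1/\alpha}$, for an arbitrary fixed $\alpha\in(0,1]$.

We take $K=\lceil2/\alpha^2\rceil$ in Algorithm 1.

**Theorem III.1 (Exact tradeoff).** *Under Assumptions 1–3, let*
$$J=\sum_{u=1}^n\frac{p_u\,\eta(p_u,\beta_u,R_u)}{\sigma_u^2}.$$

*(a) Every $\beta$-private protocol that meets the bit budgets satisfies*
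$$\sup_{V\in\mathcal V}\mathbb E\,\ell(\hat V,V)\ge(1-o(1))\,\frac dJ .$$

*(b) For every $\gamma>0$, Algorithm 1 with suitable channels meets the bit budgets, is $\beta$-private, and satisfies*
$$\sup_{V\in\mathcal V}\mathbb E\,\ell(\hat V,V)\le(1+\gamma+o(1))\,\frac dJ .$$
*Moreover, w.o.p. all exposures satisfy $q_{ui}\le\beta_u+m^{-\alpha/10}$. This remains true if the attacker also knows every other entry of $(S_{ui})$ and the data of all other users.*

For identical users, the minimax error with access to the raw data is $(1+o(1))\,d\sigma^2/(np)$. The lower bound is the proof of (a) with gain $p$, and the upper bound is (b) with $R=\infty$ and $\beta\uparrow1$. We therefore say that a protocol has *efficiency* $e$ if its worst-case error is at most $(1+o(1))\,d\sigma^2/(npe)$. Proposition II.1 gives the following.

**Corollary III.2.** *For identical users, the supremum of achievable efficiencies is $\eta(p,\beta,R)$. In particular:*

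1. *With unlimited uploads it equals $\beta$.*
2. *With vanishing leakage, that is $\beta=p$, it equals $p(1-4^{-R})$.*
3. *For $\beta\le1/2$ and $\beta/p\to\infty$, efficiency $(1-o(1))\beta$ requires $(1-o(1))\log_2(\beta/p)$ bits per rated item, and $(1+o(1))\log_2(\beta/p)$ bits suffice.*

The random code takes exponential time. The linear code does not. Let $\kappa_L$ be the variance of the conditional mean of $Z$ given its quantile interval. Then $\kappa_2=2/\pi$, $\kappa_8\approx0.945$ and $\kappa_L\to1$.

**Theorem III.3 (Polynomial time).** *Consider identical users with $\Lambda=Q/L$. Algorithm 1 with the linear code runs in polynomial time and uploads $(1+o(1))(\log_2\Lambda+\log_2L)$ bits per rated item. It has efficiency $\beta\kappa_L$ and the privacy guarantee of Theorem III.1(b).*

Condition (1) refers to the rating model. Call a protocol *robustly $\beta$-private* if
$$\mathbb E\,\big(\mathbb P(S_{ui}=1\mid T)-\beta\big)_+\to0$$
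uniformly over $u$, $i$ and all fixed matrices $X$ with entries in $[-\log m,\log m]$. Here only the rated sets and the protocol's coins are random. Efficiency is still measured in the model.

**Theorem III.4 (Arbitrary ratings).** *For identical users with $R=\infty$ and $\Lambda\ge2$, the supremum $\eta_{\rm rob}$ of the efficiencies of robustly $\beta$-private protocols satisfies*
$$\frac{\beta}{\pi(1-\beta/2)}\le\eta_{\rm rob}\le\frac{\beta}{\pi(1-\beta)} .$$

The ceiling $\beta$ itself needs none of Assumptions 1–3.

**Proposition III.5 (No lossless protection).** *Let the users' data be independent and follow any model that is differentiable in quadratic mean. Suppose a parameter $\theta_i$ enters a user's likelihood only when that user has rated item $i$. If $\mathbb P(S_{ui}=1\mid T)\le\beta_u$ almost surely for all $u$, then the Fisher information matrices for $\theta_i$ satisfy*
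$$\mathcal I_T(\theta_i)\preceq\sum_u\beta_u\,\mathcal I_{D_u}(\theta_i).$$

**Remark III.6 (Effects of pseudo items and aggregation).** Proposition III.5 allows discrete ratings, unequal item popularity, and rated sets that depend on taste. It therefore applies to selection by feature similarity. A method that truly hides each rated item among three pseudo items retains at most a quarter of the information on each item, however accurate its virtual ratings are. For heterogeneous users, Theorem III.1 says that user $u$ is worth $p_u\eta(p_u,\beta_u,R_u)/\sigma_u^2$ and that (5) is asymptotically optimal.

*Proof outline:* For the converse, the Fisher information of a transcript splits over users and items, and each term is the gain of an almost admissible channel. For achievability, the perturbations (3) make the residuals exactly independent with unit variance. Their means carry the error of the current estimate. This small shift is enough to correct the estimate, but too small to distinguish real items from pseudo items. The full proofs follow.

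### A. The Converse

**Lemma III.7 (Information in a transcript).** *Let the $D_u$ be independent, with scores $s_u$ for a parameter $\theta$. Then*
$$\mathcal I_T(\theta)=\sum_u\mathbb E\big[\mathbb E[s_u\mid T]\,\mathbb E[s_u\mid T]^\top\big].$$

*Proof.* Given $\omega$, the probability of a transcript $t$ factorizes as $\prod_uK_u(t,D_u)$, where $K_u$ collects the bits sent by $u$. Hence the $D_u$ are conditionally independent given $T$. The score of $T$ is $\sum_u\mathbb E[s_u\mid T]$. For $u\ne v$, we have $\mathbb E[s_u\mid T]\,\mathbb E[s_v\mid T]^\top=\mathbb E[s_us_v^\top\mid T]$, which has mean zero. ∎

*Proof of Proposition III.5.* The score for $\theta_i$ satisfies $s_u=S_{ui}s_u$. For every vector $v$, Cauchy–Schwarz gives
$$\mathbb E[v^\top s_u\mid T]^2\le\mathbb P(S_{ui}=1\mid T)\,\mathbb E[(v^\top s_u)^2\mid T].$$
Take expectations and apply Lemma III.7. ∎

**Lemma III.8 (Almost admissible channels).** *Fix $p,\beta,R$. A channel with rate at most $pR$ and $\mathbb E(q-\beta)_+\le\delta$ has gain at most $p\,\eta(p,\beta,R)+o(1)$ as $\delta\to0$, uniformly over channels.*

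*Proof.* The measure $(P_1-\Lambda P_0)_+$ has mass $\varepsilon\le\delta/(p(1-\beta))$. Put $P_1'=\min(P_1,\Lambda P_0)$. The nonnegative measure $P_0-P_1'/\Lambda$ has mass $1-(1-\varepsilon)/\Lambda\ge\varepsilon/\Lambda$. Subtract from $P_0$ a multiple of this measure with mass $\varepsilon/\Lambda$, and call the result $P_0'$. Then $P_1'\le\Lambda P_0'$.

Keep $Y$ with probability $(dP'_S/dP_S)(Y)$, and otherwise output a new symbol. That symbol has probability $\varepsilon$ when $S=1$ and $\varepsilon/\Lambda$ when $S=0$. So the new channel is admissible.

For $\varepsilon\le1/2$, the rate grows by at most $h_2(\varepsilon)$, which bounds the entropy of the replacement indicator. The gain is $p$ minus the minimum mean squared error for $SZ$. Estimating by $g(Y)$ when $Y$ is kept, and by $0$ otherwise, shows that the gain falls by at most $\mathbb E[Z^2;\text{replaced}]\le\sqrt{3\varepsilon}$. An independent erasure with probability $h_2(\varepsilon)/(pR+h_2(\varepsilon))$ restores the rate constraint. ∎

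*Proof of Theorem III.1(a).* Let the rows of $V^*$ cycle through the standard basis of $\mathbb R^d$. Put $h=n^{-1/2}\log m$. Draw $V=V^*+\Delta$, where the entries of $\Delta$ are independent with density $h^{-1}\cos^2(\pi x/2h)$ on $[-h,h]$. For large $m$, both $V^*$ and every such $V$ lie in $\mathcal V$.

We reveal $U$ to the server. The van Trees inequality [23] states that every estimator $\tilde V(T,U)$ satisfies
$$\mathbb E\|\tilde V-V\|_F^2\ge\frac{(md)^2}{\mathbb E\operatorname{tr}\mathcal I_{T,U}(V)+md\,\pi^2/h^2}.\tag{7}$$

*Step 1: the information.* Given $U$, the score of $D_u$ for $V_i$ is $S_{ui}Z_{ui}U_u/\sigma_u$. By Lemma III.7,
$$\mathbb E\operatorname{tr}\mathcal I_{T,U}(V)=\sum_u\sigma_u^{-2}\sum_i\mathbb E\Big[|U_u|^2\,\mathbb E[S_{ui}Z_{ui}\mid V,U,T]^2\Big].\tag{8}$$
Fix $u$ and reweight the probability measure by $|U_u|^2/d$. This leaves conditional laws given $(V,U)$ unchanged. Draw a uniform item $i^*$, and put
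$$(S,Z)=(S_{ui^*},Z_{ui^*}),\qquad Y=(i^*,V,U,T).$$
This is a channel in the sense of Sec. II-B. The inner sum in (8) is $md$ times its gain.

Fix $(V,U,\omega)$. Given also the data and coins of the other users, the transcript is determined by the bits of user $u$. It then takes at most $2^{R_up_um}$ values. Since $D_u$ is independent of those data and coins, $I(D_u;T\mid V,U,\omega)\le R_up_um$. The $m$ coordinates of $D_u$ are conditionally independent, so their individual mutual informations with $T$ sum to at most this amount. Hence the channel has rate at most $p_uR_u$.

Under the reweighted measure, the mean of $(q(Y)-\beta_u)_+$ is $\mathbb E[|U_u|^2(q_{ui^*}-\beta_u)_+]/d$. This tends to zero uniformly in $u$, by (1) and Cauchy–Schwarz. Lemma III.8 now bounds (8) by $md\,(J+o(n))$. Since $J\asymp n$ and $h^{-2}=o(n)$, (7) gives
$$\mathbb E\|\tilde V-V\|_F^2\ge(1-o(1))\,md/J.\tag{9}$$

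*Step 2: the loss.* Let $\Pi$ be a rank-$d$ orthogonal projection whose range contains the columns of $\hat V$. Let $\Pi^*$ project onto the columns of $V^*$. Put $r=\|(I-\Pi)V\|_F$, so that $r^2\le m\,\ell(\hat V,V)$. Since the two projections have equal rank,
$$\|\Pi-\Pi^*\|=\|(I-\Pi)\Pi^*\|\le\frac{B}{\sqrt m}\|(I-\Pi)V^*\|_F\le\frac{B}{\sqrt m}\big(r+h\sqrt{md}\big).$$
Take $\tilde V=\Pi V^*$. Then $V-\tilde V=(I-\Pi)V+\Pi\Delta$, and so
$$\|V-\tilde V\|_F\le(1+Ch)\,r+\|\Pi^*\Delta\|_F+Ch^2\sqrt m .$$
We have $\mathbb E\|\Pi^*\Delta\|_F^2\le d^2h^2$. Thus the last two terms are $o(\sqrt{m/n})$ in $L^2$. By (9), $\mathbb Er^2\ge(1-o(1))\,md/J$. ∎

### B. Achievability

In the *ideal experiment*, the server receives each $Y_u$ drawn exactly from the product channel. We analyze this experiment first. Put $\rho=m^{-\alpha/4}$.

Call $A$ *$\varepsilon$-accurate* if
$$VM=A+\Delta,\qquad\max_i|\Delta_i|\le\varepsilon,\qquad\|M\|,\|M^{-1}\|=O(1),$$
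where $M$ depends only on $V$ and the earlier rounds. For $\varepsilon=o(1)$, such an $A$ has bounded rows and satisfies $A^\top A\succeq cmI$.

**Lemma III.9 (Initial estimate).** *W.o.p., step 2 of Algorithm 1 is $\tilde O(\rho)$-accurate.*

*Proof.* For $i\neq j$, $\mathbb E\hat C_{ij}=V_i^\top V_j$ up to a negligible clipping error. Hoeffding's inequality bounds the deviation by $\tilde O(\zeta^{-2}n^{-1/2})=\tilde O(n^{-1/4})$. The diagonal errors are at most $B^2$. Thus $E=\hat C-VV^\top$ has rows of norm $\tilde O(\rho\sqrt m)$, and $\|E\|=\tilde O(\rho m)$.

With $M=V^\top\Psi/\sqrt m$, we get $A=VM+E\Psi/\sqrt m=VM+\tilde O(\rho)$. Clearly $\|M\|\le B$. By Weyl's inequality,
$$M^\top M=\Psi^\top(\hat C-E)\Psi/m\succeq(B^{-2}-2\|E\|/m)\,I .\qquad∎$$

**Lemma III.10 (One round).** *Condition on an $\varepsilon$-accurate $A$, with $n^{-1/2}\le\varepsilon=\tilde O(\rho)$. Let $G$ be the next group and $J_G=\sum_{u\in G}F_u/\sigma_u^2$. In the ideal experiment,*
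$$A'=VM'+\Xi+\tilde O(\varepsilon\rho),\qquad M'=M+O(\varepsilon),$$
*where $\Xi=\tilde O(n^{-1/2})$ and $\mathbb E|M^{-\top}\Xi_i|^2\le(1+o(1))\,d/J_G$ for every $i$.*

*Proof.* Fix a user and put $a=M^{-1}U_u$, so that $X=Aa+\Delta a+\sigma Z$. Define
$$\Sigma=\mathbb Eaa^\top=(M^\top M)^{-1},\qquad\Theta=(A^\top A)^{-1}A^\top\Delta=O(\varepsilon),\qquad\Delta^\perp=\Delta-A\Theta .$$
By Hoeffding's inequality,
$$H=pA^\top A+\tilde O(\sqrt m),\qquad A_S^\top\Delta_S=pA^\top\Delta+\tilde O(\varepsilon\sqrt m).$$
So the user's checks pass w.o.p., and
$$b_S:=H^{-1}A_S^\top\Delta_Sa=\Theta a+\tilde O(\varepsilon/\sqrt m).$$

Condition on $(U_u,S)$, and let $P=A_SH^{-1}A_S^\top$. The vector $\hat a\sim N(a+b_S,\sigma^2H^{-1})$ is independent of $(I-P)X_S$. Moreover,
$$\sigma\tilde Z_S=(I-P)X_S-A_S(\tilde a-\hat a),$$
and the two terms are independent, with covariances $\sigma^2(I-P)$ and $\sigma^2P$. Therefore the following variables are **mutually independent**:
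$$a^\circ\sim N(a+b_S,m^{-1/2}I),\qquad\tilde Z_i\sim N(\mu_i,1)\quad(i\in S).\tag{10}$$
Their means are given by
$$\sigma\mu_i=\Delta_i^\top a-A_i^\top b_S=(\Delta_i^\perp)^\top a+\tilde O(\varepsilon/\sqrt m).$$
In particular, $\mu_i=\tilde O(\varepsilon)$ and $\bar a=a+\tilde O(\rho)$.

Let $\psi(\mu)$ be the mean of $g(Y)$ for a rated item with residual $N(\mu,1)$. Centering gives $\psi(0)=0$. Differentiating the Gaussian density gives $\psi'(0)=\mathbb E[Zg(Y)\mid S=1]=F/p$. Since $g$ is bounded, so is $\psi''$. Unrated items have mean zero, again by centering. Hence
$$\mathbb E[g(Y_i)\mid U_u,S]=S_i\big((F/p)\mu_i+O(\mu_i^2)\big).$$
Similarly, the conditional mean of $g(Y_i)^2$ differs by $O(|\mu_i|)$ from its value at $\mu_i=0$. Using (10) and averaging over $(U_u,S)$, we obtain
$$\mathbb E[g(Y_i)\bar a]=\frac F\sigma\Sigma\Delta_i^\perp+\tilde O(\varepsilon\rho),\qquad\mathbb E[g(Y_i)^2\bar a\bar a^\top]=F\Sigma+\tilde O(\rho).\tag{11}$$
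The exceptional events contribute negligibly, because $|g(Y_i)\bar a|=O(\log m)$ and $a$ is sub-Gaussian.

Now put
$$\Xi_i=(J_G\Sigma)^{-1}\sum_{u\in G}\sigma_u^{-1}\big(g_u(Y_{ui})\bar a_u-\mathbb E[g_u(Y_{ui})\bar a_u]\big).$$
The users are independent and $|G|\ge\lfloor n/\log m\rfloor$. Hoeffding's inequality gives $\Xi=\tilde O(n^{-1/2})$. It also shows that the matrix inverted in (5) is $J_G(\Sigma+\tilde O(\rho))$. By (11),
$$A'=A+\Delta^\perp+\Xi+\tilde O(\varepsilon\rho).$$
Since $A+\Delta^\perp=VM(I-\Theta)+\Delta\Theta$, the expansion holds with $M'=M(I-\Theta)$.

Finally, (11) gives $\mathbb E\,\Xi_i\Xi_i^\top\preceq(1+o(1))\,M^\top M/J_G$. This implies the stated variance bound. ∎

By induction, the estimate after group $G_j$ is w.o.p. $\tilde O(n^{-1/2}+\rho^{j+1})$-accurate. Since $\rho^K\le n^{-1/2}$, the last round starts with $\varepsilon=\tilde O(n^{-1/2})$. In that round, row $i$ of $A'M'^{-1}-V$ is $M^{-\top}\Xi_i+\tilde O(\rho n^{-1/2})$. The loss never exceeds $B^2$, and $G_K$ contains all but $o(n)$ users. In the ideal experiment we therefore have
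$$\sup_{V\in\mathcal V}\mathbb E\,\ell(\hat V,V)\le(1+o(1))\,\frac{d}{\sum_uF_u/\sigma_u^2}.\tag{12}$$

**Lemma III.11 (Encoding).** *For either code, the ideal server can generate the code and its message from $Y_u$ alone, so that the joint law of all data and the transcript is at negligible total variation distance from the real one. For the linear code this also holds for every fixed $X$.*

*Proof.* Couple the experiments one user at a time. It suffices to bound each user's conditional total variation distance, averaged in the ideal experiment.

*Random code.* The ideal server places $Y$ at a uniform position $j$ and draws the other words independently. Fix the encoder's input. Relative to the law of the codebook, the ideal probability of index $j$ has density $w(y^j)/N$. The real density is $w(y^j)/\sum_lw(y^l)$. The distance is therefore
$$\tfrac12\,\mathbb E\Big|1-\frac1N\sum_lw(y^l)\Big|\le\mathbb P_{\rm ideal}\big(w(Y)>2^{R_1m}\big)+\sqrt{2^{R_1m}/N}.$$
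The inequality follows by splitting $w$ at $2^{R_1m}$ and bounding the variance of the smaller part. The second term is exponentially small.

For the first term, let $\lambda=W(Y\mid S,SZ)/P_Y(Y)$ in the one-item model. It is bounded, and $\mathbb E\log_2\lambda<R_1$. Thus $\mathbb E\lambda^s<2^{sR_1}$ for some $s>0$. Condition on $(U_u,S)$ in the event where (10) holds with $\max_i|\mu_i|=o(1)$. The factors of $w(Y)$ are then independent. The $s$-th moment of each is $1+o(1)$ times its value at $\mu_i=0$. Averaging over $S$, the mean of $w(Y)^s$ on this event is at most $((1+o(1))\mathbb E\lambda^s)^m$. Markov's inequality shows that the first term is negligible.

*Linear code.* The ideal server draws a uniform $x$ and, if $x\ne0$, draws each $c_i$ uniformly subject to $c_i^\top x=Y_i$. Fix $S$ and the labels on $S$. For $i\notin S$, $Y_i$ is uniform, and hence so is $c_i$.

Consider the event that $x\neq0$ and the vectors $(c_i)_{i\in S}$ are linearly independent. On it, both experiments give $(c,x)$ the density $Q^{|S|-k}\mathbf 1\{(4)\text{ holds}\}$, relative to the uniform law on $c$ and counting measure on $x$. The event has real probability at least $1-2Q^{|S|-k}$. Finally, $|S|\le k-m^{2/3}$ w.o.p. ∎

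**Lemma III.12 (Privacy).**

*(a) If the channels are admissible, Algorithm 1 has the privacy guarantee of Theorem III.1(b).*

*(b) If $W(y\mid1,z)\le\Lambda W(y\mid0,0)$ for all $y,z$, and $Y$ is sent directly or by the linear code, Algorithm 1 is robustly $\beta$-private.*

*Proof.* Fix $u,i$ and work in the ideal experiment. Condition on the earlier rounds, the other users' data, and $(S_{uj})_{j\ne i}$. In (a), condition also on $U$. All of this is independent of $S_{ui}$. Use subscripts $+$ and $-$ for $S_{ui}=1$ and $S_{ui}=0$.

We claim that the likelihood ratio of the user's output is w.o.p. at most $\Lambda(1+\tilde O(m^{-\alpha/8}))$. For $u\in G_0$, only $B_{ui}$ is affected, and the ratio is at most $1+n^{-1/8}$ for every $X$. Now let $u$ belong to a later group.

(a) Reveal $(a^\circ,Y)$, whose law is given by (10). The least squares update formula gives
$$b_+-b_-=H_+^{-1}A_i(\Delta_i^\top a-A_i^\top b_-)=\tilde O(\varepsilon/m).$$
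So $a^\circ$ contributes $\tilde O(\varepsilon)$ to the log likelihood ratio.

Let $f_y(\mu)$ be the probability of output $y$ for a rated item with residual $N(\mu,1)$. Each $f_y$ is either identically zero or positive and smooth. The alphabet is finite, so the logarithms of the positive ones are uniformly Lipschitz on $[-1,1]$. Each $\mu_j$ with $j\ne i$ changes by $\tilde O(\varepsilon/m)$, so these items contribute $\tilde O(\varepsilon)$ in total. Item $i$ contributes the factor
$$f_{Y_i}(\mu_i)/W(Y_i\mid0,0)\le\Lambda e^{\tilde O(\varepsilon)},$$
by admissibility. Since $\varepsilon=\tilde O(\rho)$, the claim follows.

(b) Fix $X$. If $A$ fails the public check, nothing is sent. Otherwise reveal $(\tilde a,a^\circ,Y)$. By Hoeffding's inequality, the eigenvalues of $H_\pm$ are w.o.p. within polylogarithmic factors of $m$. Hence $\hat a_\pm=\tilde O(1)$, and
$$\hat a_+-\hat a_-=H_+^{-1}A_i(X_i-A_i^\top\hat a_-)=\tilde O(m^{-1}),\qquad H_+^{-1}-H_-^{-1}=\tilde O(m^{-2}).$$
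The inverse covariances in (3) have norm $\tilde O(m)$. After whitening, the two Gaussian laws of $(\tilde a,a^\circ)$ therefore differ by $\tilde O(m^{-1/2})$ in mean and $\tilde O(m^{-1})$ in covariance. Their log likelihood ratio is $\tilde O(m^{-1/2})$. Given $\tilde a$, the $Y_j$ with $j\neq i$ have the same law in both cases, and $Y_i$ has ratio at most $\Lambda$. The claim follows.

In both cases, Bayes' rule bounds the posterior w.o.p. by $\beta'=\beta+m^{-\alpha/9}$. The rest of the attacker's view is generated from what we have revealed, using independent randomness. For any view, with posterior $q$,
$$\mathbb E(q-\beta')_+=\sup_E\big[\mathbb P(S_{ui}=1,E)-\beta'\mathbb P(E)\big],$$
where $E$ ranges over events determined by the view. This quantity cannot increase when the view is reduced. It changes by at most twice the total variation distance when the law is changed. By Lemma III.11 it is negligible in the real protocol. Markov's inequality and a union bound over $(u,i)$ complete the proof. ∎

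*Proof of Theorem III.1(b).* By Lemma II.2, choose channels with $F_u\ge p_u\eta(p_u,\beta_u,R_u)/(1+\gamma)$. Use the random code when $R_u<\infty$. Its $R_2m+O(\log m)$ bits fit the budget for large $m$, as do the $m_0$ bits sent in $G_0$. The error bound follows from (12) and Lemma III.11. Privacy is Lemma III.12(a). ∎

*Proof of Theorem III.3.* In the quantile channel, each label has probability $1/L$ for a rated item and $1/Q$ for an unrated one. So $q=\beta$ on labels and $q=0$ elsewhere. The channel is admissible and centered, with gain $p\beta\kappa_L$. The upload has $k\log_2Q+O(\log m)$ bits, and (4) is solved by Gaussian elimination. Apply (12) and Lemmas III.11 and III.12(a). ∎

*Proof of Theorem III.4.* For the lower bound, let a rated item output the sign of its residual. Let an unrated item output each sign with probability $1/\Lambda$, and otherwise a blank. This centered channel satisfies the hypothesis of Lemma III.12(b). In the one-item model, a sign has posterior
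$$\frac{p/2}{p/2+(1-p)/\Lambda}=\frac{\beta}{2-\beta}.$$
Its gain is therefore $p\cdot\frac{\beta}{2-\beta}\cdot\frac2\pi$, and (12) applies.

For the upper bound, take the channel built in Step 1 of the converse. In the model, all $|X_{ui}|\le\log m$ w.o.p. Given $X$, the rated sets and the transcript are independent of $(V,U)$. Robust privacy, Jensen's inequality and Cauchy–Schwarz thus give
$$\mathbb E(q^*-\beta)_+\to0,\qquad q^*=\mathbb P(S=1\mid Y,Z).$$
Put $\theta=\beta/(1-\beta)$. When $S=1$, mark the outcome with probability $\min\{1,\theta(1-q^*)/q^*\}$. Then
$$\mathbb P(\text{marked}\mid Y,Z)\le\theta\,\mathbb P(S=0\mid Y,Z),\qquad\mathbb P(S=1,\text{ unmarked})=\frac{\mathbb E(q^*-\beta)_+}{1-\beta}\to0 .$$
Let $g_1=\mathbb E[Z\mathbf 1_{\rm marked}\mid Y]$. The second relation gives $\mathbb E(g-g_1)^2\to0$. Given $S=0$, $Z$ is standard normal and independent of $Y$. So the first relation gives $|g_1|\le\theta\,\mathbb EZ_+=\theta/\sqrt{2\pi}$. Also $\mathbb E|g_1|\le p\,\mathbb E|Z|=p\sqrt{2/\pi}$.

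Multiplying these bounds shows that the gain is at most $p\theta/\pi+o(1)$. Use this in place of Lemma III.8 in the proof of Theorem III.1(a). ∎

## IV. Numerical Results

Table I evaluates our asymptotic formulas at $p=0.04$, roughly the density of the ML-1M dataset used in [3]. These are computed values, not experiments.

**Table I.** The linear code with $L=8$, compared with the optimum at the same upload.

| Cap $\beta$ | Field size $Q$ | Bits per rated item | Efficiency of the linear code | Optimum $\eta$ |
|---|---|---|---|---|
| $0.04$ (vanishing leakage) | 8 | 3 | 0.0378 | 0.0394 |
| $1/4$ | 64 | 6 | 0.236 | between 0.246 and 0.250 |
| $4/7$ | 256 | 8 | 0.540 | between 0.567 and 0.572 |

Merely naming the rated items takes $h_2(p)/p\approx6.06$ bits per rated item. With six bits, the linear code hides each rated item among three pseudo items on average. It also attains over 94% of the best efficiency possible at that cap with any upload.

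## V. Conclusion and Future Works

When the server can read all traffic, the two costs of pseudo items behave differently. Noise is unavoidable: capping the server's confidence at $\beta$ multiplies the optimal error by exactly $1/\beta$, even with unlimited uploads. Padding is avoidable, and the remaining cost of communication is given exactly by (2).

The guarantee concerns which items were rated. It does not hide a user's taste, since Algorithm 1 uploads an approximate user factor. The converse is information-theoretic and does not exclude cryptographic protocols against a computationally bounded server. Our matching upper bounds assume Gaussian noise of known variance and independently sampled interactions. The Fisher information ceiling holds without these assumptions, and it remains open when it can be attained for correlated rated sets.

## References

[1] G. Lin, F. Liang, W. Pan, Z. Ming. FedRec: Federated recommendation with explicit feedback. *IEEE Intelligent Systems*, 2021.

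[2] F. Liang, W. Pan, Z. Ming. FedRec++: Lossless federated recommendation with explicit feedback. *AAAI*, 2021.

[3] L. Wang, Z. Wang, X. Leng, X. Tang. FedRec+: Enhancing privacy and addressing heterogeneity in federated recommendation systems. arXiv:2310.20193, 2023.

[4] C. Wu, F. Wu, Y. Cao, Y. Huang, X. Xie. FedGNN: Federated graph neural network for privacy-preserving recommendation. arXiv:2102.04925, 2021.

[5] C. Niu et al. Secure federated submodel learning. arXiv:1911.02254, 2019.

[6] SecEmb: Sparsity-aware secure federated learning of on-device recommender system with large embedding. arXiv:2505.12453, 2025.

[7] A. Evfimievski, J. Gehrke, R. Srikant. Limiting privacy breaches in privacy preserving data mining. *PODS*, 2003.

[8] S. Doudalis et al. One-sided differential privacy. arXiv:1712.05888, 2017.

[9] L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

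[10] L. P. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783, 2020.

[11] W.-N. Chen, P. Kairouz, A. Özgür. Breaking the communication-privacy-accuracy trilemma. *NeurIPS*, 2020.

[12] M. Zhou, T. Wang, T.-H. H. Chan, G. Fanti, E. Shi. Locally differentially private sparse vector aggregation. *IEEE Symposium on Security and Privacy*, 2022.

[13] L. Steinberger. Efficiency in local differential privacy. arXiv:2301.10600, 2023.

[14] S. Asoodeh, M. Diaz, F. Alajaji, T. Linder. Estimation efficiency under privacy constraints. arXiv:1707.02409, 2017.

[15] P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.

[16] A. Shah, W.-N. Chen, J. Ballé, P. Kairouz, L. Theis. Optimal compression of locally differentially private mechanisms. *AISTATS*, 2022.

[17] E. Martinian, G. W. Wornell, R. Zamir. Source coding with distortion side information. *IEEE Trans. Inf. Theory*, 2008.

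[18] B. Chazelle, J. Kilian, R. Rubinfeld, A. Tal. The Bloomier filter: An efficient data structure for static support lookup tables. *SODA*, 2004.

[19] M. Dietzfelbinger, R. Pagh. Succinct data structures for retrieval and approximate membership. *ICALP*, 2008.

[20] G. Garimella, B. Pinkas, M. Rosulek, N. Trieu, A. Yanai. Oblivious key-value stores and amplification for private set intersection. *CRYPTO*, 2021.

[21] G. Bianchi, L. Bracciale, P. Loreti. "Better than nothing" privacy with Bloom filters: To what extent? *Privacy in Statistical Databases*, 2012.

[22] Y.-X. Wang, S. E. Fienberg, A. Smola. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. *ICML*, 2015.

[23] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
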